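# Exact criteria for the absence of a duality gap in the abstract inf-sup problem of limit analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inf-sup problem of limit analysis, given by a bilinear form, a load functional and a closed convex set in a reflexive Banach space. Sysala, Haslinger, Reddy and Repin proved that there is no duality gap and that the dual problem is solvable if the primal space is a Hilbert space, the set lies at bounded distance from a cone, and an inf-sup condition holds on that cone. We replace these three hypotheses by a single asymptotic inf-sup condition. Whenever the limit value is positive and finite, we prove that this condition is necessary and sufficient for the conclusion to hold for all nearby data. We also determine exactly when the absence of a gap alone persists: either the same condition holds, or one of two interior point conditions does. In all other cases an arbitrarily small perturbation makes the dual value zero while the primal value stays positive. The results are applied to perfect plasticity with an arbitrary convex yield criterion and to strain-gradient plasticity.

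## 1 Introduction

We ask when the two values
$$
\lambda^*(P,L):=\sup_{x\in P}\ \inf_{\substack{y\in Y\\ L(y)=1}}a(x,y),\qquad
\zeta^*(P,L):=\inf_{\substack{y\in Y\\ L(y)=1}}\ \sup_{x\in P}a(x,y)
\tag{1.1}
$$
coincide. Here $a$ is a continuous bilinear form on a product $X\times Y$ of Banach spaces, $L\in Y^*\setminus\{0\}$, and $P\subset X$ is closed, convex and contains $0$. One always has $0\le\lambda^*\le\zeta^*\le+\infty$. In perfect plasticity $P$ is the set of admissible stresses and $L$ is the load, and $\lambda^*$, $\zeta^*$ are the static and kinematic limit load factors.

The difficulty is that $P$ is usually unbounded. Christiansen [3] treated sets with interior points. Haslinger, Sysala and Repin [8] introduced an inf-sup condition on convex cones. Sysala, Haslinger, Reddy and Repin [12] turned it into an abstract duality theorem, recalled below as Theorem 2.1, and pointed out the lack of necessary and sufficient conditions.

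Convex analysis provides equivalent reformulations of the question: normality of the problem, used for masonry in [9], or closedness of a suitable linear image, see [5] and the discussion in [10]. The classical sufficient conditions for closedness are those of Dieudonné [4] and Rockafellar [11, Theorem 9.1]. In finite dimensions, the stability of closedness under perturbations of the linear map is studied in [2, 6], and Ernst and Volle [7] characterize the objectives and feasible sets that never produce a gap.

The earlier result closest to ours is due to Adly, Ernst and Théra [1]. They determine the pairs of line-free closed convex sets in a reflexive space whose difference remains closed under small uniform perturbations. Our notion of perturbation is of the same kind. In (1.1), however, one of the two sets is a subspace, the operator need not have closed range, and a loss of closedness need not cause a gap.

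Our aim is to find the exact form of the duality theorem of [12]. We show that an asymptotic inf-sup condition suffices for its conclusion, for any Banach space $Y$ and any closed convex $P$. If $0<\zeta^*<+\infty$, the condition is also necessary as soon as the conclusion is required in a neighbourhood of the single pair $(P,L)$. We then give the corresponding criterion for the equality $\lambda^*=\zeta^*$ alone. The sufficiency parts use classical compactness and interior point arguments. The main contribution is the necessity, which requires the construction of nearby problems with a gap.

Section 2 states the criteria, and Sections 3 and 4 prove them. Section 5 reduces the asymptotic condition to a condition on a cone. Section 6 contains examples from plasticity. Among them are yield criteria not covered by [12] and a counterexample to the quotient space variant [12, Theorem 4.1]. All references to [12] are to the arXiv version of September 2020.

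## 2 The primal and dual problems and exact duality criteria

All spaces are real. The following assumptions are in force throughout:

- (A1) $X$ is a reflexive Banach space with closed unit ball $U$, and $Y$ is a Banach space;
- (A2) $a\colon X\times Y\to\mathbb R$ is bilinear and continuous;
- (A3) $L\in Y^*$ and $L\neq0$;
- (A4) $P\subset X$ is *admissible*, that is, closed, convex and containing $0$.

Define $A\colon X\to Y^*$ by $(Ax)(y):=a(x,y)$, and put $\mathcal J(y):=\sup_{x\in P}a(x,y)$. The primal problem is to minimize $\mathcal J$ on $\{L=1\}$, and its value is $\zeta^*$. In the dual problem, the inner infimum equals $\lambda$ if $Ax=\lambda L$, and equals $-\infty$ if $Ax$ is not a multiple of $L$. Therefore
$$
\lambda^*=\sup\{\lambda\ge0\mid \lambda L\in A(P)\}.\tag{2.1}
$$
We say that *strong duality* holds if $\lambda^*=\zeta^*$ and the supremum in (2.1) is attained whenever it is finite. The known result reads as follows.

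**Theorem 2.1** ([12, Theorem 2.3]). *Strong duality holds under the additional assumptions:*

- (D2) *$Y$ is a Hilbert space;*
- (D3) *$P_C\subset P\subset P_A+P_C$, where $P_C$ is a closed convex cone and $P_A$ is closed, convex and bounded;*
- (D4) *there is $c>0$ such that $\|Ax\|\ge c\|x\|$ for all $x\in P_C$.*

To state our criteria we introduce
$$
H:=\ker A,\qquad \widehat P:=\operatorname{cl}(P+H),\qquad P_\infty:=\{x\mid tx\in P\ \ \forall t\ge0\},\qquad N:=H\cap P_\infty\cap(-P_\infty).
$$
For a closed subspace $M\subset H$, the *asymptotic inf-sup constant* is
$$
c(P,M):=\lim_{R\to\infty}\ \inf_{\substack{x\in P\\ \|x\|_{X/M}\ge R}}\ \sup_{y\ne0}\ \frac{a(x,y)}{\|x\|_{X/M}\|y\|_Y},\qquad \inf\emptyset:=+\infty .
$$
Only $M=N$ and $M=H$ will be needed.

Admissible sets are compared in the Hausdorff distance
$$
d(P,Q):=\inf\{\varepsilon>0\mid P\subset Q+\varepsilon U,\ Q\subset P+\varepsilon U\}.
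$$
A property holds *near $(P,L)$* if, for some $\varepsilon>0$, it holds for all admissible $Q$ and all $L'\ne0$ with $d(P,Q)\le\varepsilon$ and $\|L'-L\|\le\varepsilon$.

**Theorem 2.2.**

(i) *If $c(P,N)>0$, then strong duality holds for every load and every admissible $Q$ with $d(P,Q)<\infty$.*

(ii) *Let $0<\zeta^*(P,L)<+\infty$. If strong duality holds near $(P,L)$, then $c(P,N)>0$.*

Part (i) contains Theorem 2.1, as shown in Section 5. Part (ii) says that no weaker hypothesis gives the same conclusion stably. If solvability of the dual problem is not required, exactly two further cases appear.

**Theorem 2.3.** *Let $0<\zeta^*(P,L)<+\infty$. Then $\lambda^*=\zeta^*$ holds near $(P,L)$ if and only if at least one of the following conditions is satisfied:*

- (E1) *$c(P,N)>0$;*
- (E2) *$c(P,H)>0$ and $0\in\operatorname{int}(P+H)$;*
- (E3) *$A(X)$ is closed, and $Ax_0=\lambda_0L$ for some $x_0\in\operatorname{int}(P+H)$ and $\lambda_0>0$.*

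*If none of them is satisfied, there are pairs $(Q,L')$ arbitrarily close to $(P,L)$ with*
$$
\lambda^*(Q,L')=0<\zeta^*(Q,L').\tag{2.2}
$$

The last criterion keeps $P$ fixed and lets the load be arbitrary.

**Theorem 2.4.**

(i) *$\lambda^*(P,L)=\zeta^*(P,L)$ for every $L$ if and only if $c(P,H)>0$ and $t\widehat P\subset P+H$ for all $t\in[0,1)$.*

(ii) *Strong duality holds for every $L$ if and only if $c(P,H)>0$ and $P+H$ is closed.*

Thus an inf-sup condition modulo $H$, proposed as a sufficient condition in [12, Theorem 4.1], is in fact necessary. It is not sufficient by itself, see Section 6.2.

## 3 The proofs of Theorems 2.2(i) and 2.4

For $E\subset X$ and $f\in X^*$ we write $s_E(f):=\sup_Ef$. The barrier cone of $P$ is the convex cone $b(P):=\{f\in X^*\mid s_P(f)<\infty\}$, and $H^\perp\subset X^*$ is the annihilator of $H$. We use three standard facts.

1. By separation, $P_\infty=\{x\mid f(x)\le0\ \ \forall f\in b(P)\}$ and $P+P_\infty=P$. If $d(P,Q)<\infty$, then $b(Q)=b(P)$. Hence $Q_\infty=P_\infty$, the subspace $N$ is the same for both sets, and $Q+N=Q$.
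2. If $u\notin\widehat P$, there is $g\in b(P)\cap H^\perp$ with $s_P(g)<g(u)$.
3. By reflexivity, the sum of two closed convex sets is closed if one of them is bounded.

Let $\overline{A(P)}^{\,*}$ denote the weak\* closure of $A(P)$.

**Lemma 3.1.** *For $\lambda\ge0$, we have $\lambda\le\zeta^*$ if and only if $\lambda L\in\overline{A(P)}^{\,*}$.*

*Proof.* The functional $\mathcal J$ is nonnegative and positively homogeneous. So $\lambda\le\zeta^*$ means that $\lambda L(y)\le\mathcal J(y)$ for all $y\in Y$. Since $\mathcal J$ is the support function of the convex set $A(P)$, the claim follows by separation in the weak\* topology. ∎

**Lemma 3.2.** *Let $M\subset H$ be a closed subspace and $S:=\{x\in P\mid\|Ax\|\le1\}$. Then $c(P,M)>0$ if and only if $S$ is bounded in $X/M$, and if and only if there is $C$ with*
$$
\|x\|_{X/M}\le C(1+\|Ax\|)\qquad\forall x\in P.\tag{3.1}
$$
*In this case $\overline{A(P)}^{\,*}=A(\operatorname{cl}(P+M))$, and $c(Q,M)>0$ whenever $d(P,Q)<\infty$.*

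*Proof.* The equivalence of $c(P,M)>0$ and (3.1) is immediate, and (3.1) bounds $S$. Conversely, $x/(1+\|Ax\|)\in S$ for $x\in P$, so a bound on $S$ gives (3.1). With a larger constant, (3.1) extends to $P+\rho U$ for any $\rho$, and hence to $Q$.

Inequality (3.1) also holds on $R:=\operatorname{cl}(P+M)$, and $R+M=R$. Let $B_r$ be the closed ball of radius $r$ in $Y^*$, and let $\rho:=C(1+r)+1$. Then
$$
A(R)\cap B_r=A(R\cap\rho U)\cap B_r .
$$
This set is weak\* compact because $R\cap\rho U$ is weakly compact. By the Krein–Šmulian theorem, the convex set $A(R)$ is weak\* closed. It lies between $A(P)$ and the norm closure of $A(P)$, which proves the formula. ∎

The next lemma is an application of the closed graph theorem.

**Lemma 3.3.** *Let $\mathcal F\subset X^*$ and $M:=\bigcap_{f\in\mathcal F}\ker f$. Let $(x_n)$ be unbounded in $X/M$, and let $(f(x_n))$ be bounded for each $f\in\mathcal F$. Then there are $t_n\ge0$ with $\sum t_n\le1$ such that no $x\in X$ satisfies*
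$$
f(x)=\sum_nt_nf(x_n)\qquad\forall f\in\mathcal F.\tag{3.2}
$$

*Proof.* Otherwise, by linearity, (3.2) has a solution for every $t\in\ell^1$. The solution is unique in $X/M$, so it defines a linear map $\ell^1\to X/M$. Both sides of (3.2) are continuous in $(t,x)$, so this map has closed graph and is bounded. It sends the $n$-th unit vector to $x_n+M$, a contradiction. ∎

**Lemma 3.4.** *If $c(P,H)=0$, then the loads $L'$ with $\lambda^*(P,L')=0$ and $\zeta^*(P,L')\ge1$ are norm dense in $\overline{A(P)}^{\,*}$.*

*Proof.* Take $x_n\in S$ unbounded in $X/H$, and apply Lemma 3.3 with $\mathcal F=\{a(\cdot,y)\mid y\in Y\}$. The series $z:=\sum t_nAx_n$ converges in norm, its partial sums lie in $A(P)$, and $z\notin A(X)$.

Let $z_0\in\overline{A(P)}^{\,*}$. The points $(1-\delta)z_0+\delta z$, $0<\delta<1$, belong to $\overline{A(P)}^{\,*}$. They lie in the subspace $A(X)$ for at most one value of $\delta$. For every other $\delta$, (2.1) gives $\lambda^*=0$ and Lemma 3.1 gives $\zeta^*\ge1$. ∎

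**Proof of Theorem 2.2(i).** Since $Q+N=Q$, Lemma 3.2 shows that $A(Q)$ is weak\* closed. Now compare (2.1) with Lemma 3.1. ∎

**Proof of Theorem 2.4.** If $c(P,H)=0$, some load has a gap by Lemma 3.4. Let $c(P,H)>0$, so that $\overline{A(P)}^{\,*}=A(\widehat P)$. For $L\notin A(X)$ both values are zero, and $x=0$ solves the dual problem. For $L=Au$ with $u\notin H$,
$$
\lambda^*=\sup\{\lambda\ge0\mid\lambda u\in P+H\},\qquad \zeta^*=\sup\{\lambda\ge0\mid\lambda u\in\widehat P\}.
$$
Both $P+H$ and $\widehat P$ are convex and contain $0$. Hence the suprema agree for all $u$ exactly when $t\widehat P\subset P+H$ for all $t\in[0,1)$. They agree for all $u$, with the first one attained when finite, exactly when $\widehat P=P+H$. ∎

## 4 The proofs of Theorems 2.2(ii) and 2.3

Lemma 3.4 already produces gaps when $c(P,H)=0$. In Lemmas 4.1–4.3 we therefore assume
$$
c(P,H)>0,\qquad c(P,N)=0.\tag{4.1}
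$$
The first step is to find subsets of $P$ that come arbitrarily close to a coset of $H$ but are eventually separated from each of its points. In infinite dimensions, (4.1) need not provide a recession direction along which to do this.

**Lemma 4.1.** *Let $p\in\widehat P$ and $\varepsilon>0$. There are $w\in X$ with $\|w-p\|<\varepsilon$ and sets $P\supset E_1\supset E_2\supset\cdots$ such that*

(a) *$w\in\operatorname{cl}(E_n+H)$ for every $n$;*

(b) *for every $x\in w+H$ there are $f\in b(P)$ and $m$ with $s_{E_m}(f)<f(x)$.*

*Proof.* We first disregard the position of $w$. Consider the convex cone $\mathcal F:=b(P)+H^\perp$.

*Case 1: $\mathcal F$ is not a subspace.* Then there is $f\in b(P)$ with $-f\notin\mathcal F$. In particular, $f$ is unbounded below on $P$. Put $w:=0$ and $E_n:=\{x\in P\mid f(x)\le-n\}$. Property (b) is clear.

Suppose that (a) fails for some $n$. By separation there is $g\in H^\perp$ with $g\le-1$ on $E_n$. Fix $x_0\in P$ with $f(x_0)\le-2n-s_P(f)$. For each $x\in P$ we have $(x+x_0)/2\in E_n$, so $g(x)\le-2-g(x_0)$. Thus $g\in b(P)$, and
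$$
ng-f\le n\,s_P(g)+n\quad\text{on }P\setminus E_n .
$$
If $x\in E_n$, then also $nx/|f(x)|\in E_n$, which gives $ng(x)-f(x)\le0$. Hence $ng-f\in b(P)$. It follows that $-f\in\mathcal F$, a contradiction.

*Case 2: $\mathcal F$ is a subspace.* The common kernel of $\mathcal F$ is $N$. By (4.1) and Lemma 3.2, the set $S$ is bounded in $X/H$ and unbounded in $X/N$. So each element of $\mathcal F$ is bounded above on $S$. Since $\mathcal F=-\mathcal F$, it is also bounded below.

Choose $x_n\in S$ unbounded in $X/N$, and take $t_n$ from Lemma 3.3. The partial sums $z_j:=\sum_{n\le j}t_nx_n$ lie in $P$ and converge in $X/H$ to a coset $w+H$. Put $E_n:=\{z_j\mid j\ge n\}$. Then (a) holds.

Suppose that (b) fails for some $x\in w+H$. The linear functional
$$
\mathcal F\ni f\mapsto\lim_jf(z_j)-f(x)
$$
is then nonnegative on $b(P)$ and zero on $H^\perp$. It is therefore nonnegative on the subspace $\mathcal F$, and so it vanishes. This is (3.2), contrary to the choice of $t_n$.

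To adjust the position of $w$, choose $p_0\in P$ and $p_1\in H$ with $\|p_0+p_1-p\|<\varepsilon$. For $\delta\in(0,1)$, replace $E_n$ by $(1-\delta)p_0+\delta E_n$ and $w$ by $(1-\delta)p_0+\delta w+p_1$. This preserves (a) and (b), and $\|w-p\|<\varepsilon$ for small $\delta$. ∎

Next we place translates of pieces of the sets $E_n$ below a hyperplane, at depths tending to zero.

**Lemma 4.2.** *Let $\operatorname{dist}(u,\widehat P)<\varepsilon$ and $g,h\in H^\perp$ with $g\ne0$. There is a set $Z\subset P+\varepsilon U$ with $u\in\operatorname{cl}(Z+H)$ and the following property. For every $x\in u+H$ there are $f\in b(P)$ and $\kappa>0$ such that, for each $\mu\in\mathbb R$ and all sufficiently large $T$,*
$$
s_Z(\ell)\le\ell(x)-\kappa,\qquad\text{where }\ \ell:=f+\mu h+Tg.\tag{4.2}
$$

*Proof.* Take $w$ and $E_n$ from Lemma 4.1 with $\|u-w\|<\varepsilon$. Fix $k\in X$ with $g(k)=1$ and $\eta>0$ with $\|u-w\|+2\eta\|k\|\le\varepsilon$. Put $\eta_n:=\eta/n$ and
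$$
W_n:=\{z\in X\mid |g(z-w)|<\eta_n,\ |h(z-w)|<\eta_n\},
$$
$$
Z_n:=(E_n\cap W_n)+(u-w)-2\eta_nk,\qquad Z:=\bigcup_nZ_n\subset P+\varepsilon U .
$$
The set $W_n$ is an open neighbourhood of $w$, and $W_n+H=W_n$. By (a), $u-2\eta_nk\in\operatorname{cl}(Z_n+H)$. Hence $u\in\operatorname{cl}(Z+H)$.

Let $x\in u+H$ and $x':=x-u+w\in w+H$. By (b) there are $f\in b(P)$ and $m$ with $2\kappa:=f(x')-s_{E_m}(f)>0$. For $z\in Z_n$ we have
$$
g(z-x)\le-\eta_n,\qquad |h(z-x)|\le(1+2|h(k)|)\eta_n,
$$
and, if $n\ge m$,
$$
f(z-x)\le-2\kappa+2\eta_n|f(k)| .
$$
Given $\mu$, there is thus $n_0$ such that $\ell(z-x)\le-\kappa$ for all $z\in Z_n$, $n\ge n_0$ and $T\ge0$. On each of the finitely many remaining sets $Z_n$, the functional $f+\mu h$ is bounded above and $Tg(z-x)\le-T\eta_n$. So (4.2) holds for large $T$. ∎

**Proof of Theorem 2.2(ii).** After rescaling $L$, we may assume $\zeta^*(P,L)=1$. Then $L\in\overline{A(P)}^{\,*}$, and Lemma 3.4 shows that $c(P,H)>0$. By Lemmas 3.1 and 3.2, $L=Ap$ with $p\in\widehat P$, and $tp\notin\widehat P$ for $t>1$.

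Suppose that $c(P,N)=0$, and let $\varepsilon>0$. Choose $t>1$ with $(t-1)\|p\|<\varepsilon$, put $u:=tp$, and take $g\in H^\perp$ with $s_P(g)<g(u)$. Let $Z$ be given by Lemma 4.2 with $h=0$, and put
$$
Q:=\operatorname{cl}\operatorname{conv}(P\cup Z).
$$
Then $P\subset Q\subset P+\varepsilon U$. Since $u\in\widehat Q$, we have $\zeta^*(Q,L)\ge t$.

Let $x\in u+H$, and let $\ell=f+Tg$ be as in (4.2). For large $T$ we also have
$$
s_P(\ell)\le s_P(f)+Ts_P(g)\le f(x)+Tg(u)-\kappa=\ell(x)-\kappa .
$$
So $\ell$ strictly separates $x$ from $Q$. Consequently $tL\notin A(Q)$. Either $\lambda^*(Q,L)<\zeta^*(Q,L)$, or both equal $t$ and the dual problem has no solution. This contradicts strong duality near $(P,L)$. ∎

To force a gap, and not merely a loss of solvability, we arrange that the whole ray of the load lies in a supporting hyperplane.

**Lemma 4.3.** *Let $g_0,h\in b(P)\cap H^\perp$ and $g:=g_0+h$. Suppose that $e,u\in X$ satisfy*
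$$
\|e\|<\varepsilon,\quad\operatorname{dist}(u,\widehat P)<\varepsilon,\quad s_P(g)<g(e),\quad g(u)=0,\quad h(u)\ne0 .
$$
*Then there is an admissible $Q$ with $d(P,Q)\le\varepsilon$, $\lambda^*(Q,Au)=0$ and $\zeta^*(Q,Au)\ge1$.*

*Proof.* The hypotheses imply $g\neq0$ and $Au\ne0$. Take $Z$ from Lemma 4.2 and put
$$
Q:=\operatorname{cl}\operatorname{conv}\big(\{0\}\cup(P-e)\cup Z\big).
$$
Then $Q\subset P+\varepsilon U$ and $P\subset Q+e$. Since $u\in\widehat Q$, we have $\zeta^*(Q,Au)\ge1$.

Let $x\in u+H$, with $f$ and $\kappa$ as in Lemma 4.2. Choose $\mu$ so that $f(x)+\mu h(u)=\kappa$. Then $\ell(x)=\kappa$ for every $T$, and (4.2) gives $\ell\le0$ on $Z$ for large $T$. Moreover,
$$
\ell=\big[f+|\mu|g_0+(\mu+|\mu|)h\big]+(T-|\mu|)g .
$$
The bracket belongs to $b(P)$, and $s_{P-e}(g)<0$. Hence $\ell\le0$ on $P-e$ for large $T$ as well.

For such $T$ we have $\ell\le0$ on $Q$, whereas $\ell(\lambda x)>0$ for all $\lambda>0$. As $x\in u+H$ was arbitrary, $\lambda Au\notin A(Q)$ for all $\lambda>0$. ∎

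The last lemma concerns interior points. It combines Baire's theorem with Rådström's cancellation argument. The sets $K_n:=(P\cap nU)+H$ are closed and convex, and they increase to $P+H$.

**Lemma 4.4.** (a) *If $\operatorname{int}(P+H)=\emptyset$, then the cone $\bigcup_{t>0}t(P+H)$ has empty interior.*

(b) *If $x_0\in\operatorname{int}(P+H)$, then $x_0+2\delta U\subset K_n$ for some $n$ and $\delta>0$. Moreover, $x_0+\delta U\subset Q+H$ for every admissible $Q$ with $d(P,Q)<\delta$.*

*Proof.* (a) The cone is the union of the closed nowhere dense sets $nK_n$.

(b) By Baire's theorem, some $K_m$ has an interior point $x_1$. For small $\theta>0$, the point $x_0+\theta(x_0-x_1)$ lies in $P+H$, hence in some $K_n$ with $n\ge m$. By convexity $x_0\in\operatorname{int}K_n$, which gives $\delta$.

The set $K':=(Q\cap(n+\delta)U)+H$ is closed and convex, and $K_n\subset K'+\delta U$. Thus
$$
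f(x_0)+2\delta\|f\|\le s_{K'}(f)+\delta\|f\|\qquad\forall f\in X^*,
$$
and so $x_0+\delta U\subset K'$. ∎

**Proof of Theorem 2.3.** *Sufficiency.* Condition (E1) is covered by Theorem 2.2(i). Assume (E2) or (E3). In case (E2) put $x_0:=0$ and $\lambda_0:=0$. In case (E3) the open mapping theorem gives $\|x\|_{X/H}\le C\|Ax\|$ on $X$. So $c(P,H)>0$ in both cases.

Let $(Q,L')$ be sufficiently close to $(P,L)$. By Lemma 3.2, $\overline{A(Q)}^{\,*}=A(\widehat Q)$. If $L'\notin A(X)$, both values are zero. Otherwise, Lemma 4.4(b) provides $x'\in\operatorname{int}(Q+H)$ with $Ax'=\lambda_0L'$: we take $x'=0$ in case (E2), and a preimage close to $x_0$ in case (E3). In particular, $\lambda^*(Q,L')\ge\lambda_0$.

If $\lambda_0<\lambda<\lambda'<\zeta^*(Q,L')$, there is $x''\in\widehat Q$ with $Ax''=\lambda'L'$. The open segment from $x'$ to $x''$ lies in $Q+H$ and contains a preimage of $\lambda L'$. Hence $\lambda^*(Q,L')=\zeta^*(Q,L')$.

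*Necessity.* Assume that (E1)–(E3) all fail, and normalize $\zeta^*(P,L)=1$. We prove (2.2). If $c(P,H)=0$, Lemma 3.4 applies. So assume (4.1), and write $L=Ap$ with $p\in\widehat P$.

Since $\zeta^*<\infty$, there is $y$ with $L(y)=1$ and $\mathcal J(y)<\infty$. Then $h_0:=a(\cdot,y)$ belongs to $b(P)\cap H^\perp$, and $h_0(p)=1$. Let $0<\varepsilon<1/\|h_0\|$.

*Case 1: $p/2\notin\operatorname{int}\widehat P$.* Choose $e$ with $\|e\|<\varepsilon$ and $(p+e)/2\notin\widehat P$. There is $g_0\in b(P)\cap H^\perp$ with $2s_P(g_0)<g_0(p+e)$. For small $\tau>0$, the functional $g:=g_0+\tau h_0$ satisfies the same inequality. Because $0,p\in\widehat P$,
$$
g(p)+|g(p)|\le2s_P(g)<g(p)+g(e).
$$
Hence $|g(p)|<g(e)$ and $s_P(g)<g(e)$. The point
$$
u:=p-\frac{g(p)}{g(e)}\,e
$$
satisfies $\|u-p\|<\varepsilon$, $g(u)=0$ and $h_0(u)>0$. Lemma 4.3 with $h=\tau h_0$ gives (2.2) for $L'=Au$, and $\|L'-L\|\le\|A\|\varepsilon$.

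*Case 2: $p/2\in\operatorname{int}\widehat P$ and $\operatorname{int}(P+H)=\emptyset$.* By Lemma 4.4(a), there are points $u$ arbitrarily close to $p$ such that $u/2\in\widehat P$ and no positive multiple of $u$ lies in $P+H$. Then (2.2) holds for $Q=P$ and $L'=Au$.

*Case 3: $p/2\in\operatorname{int}\widehat P$ and $\operatorname{int}(P+H)\ne\emptyset$.* By convexity, $\operatorname{int}(P+H)=\operatorname{int}\widehat P$. Since (E2) and (E3) fail, $0\notin\operatorname{int}\widehat P$ and $A(X)$ is not closed. Let $V\subset H^\perp$ be the subspace of functionals that are bounded on $\{x\in X\mid\|Ax\|\le1\}$. It contains $h_0$.

We claim that some $h_1\in b(P)\cap H^\perp$ lies outside $V$. As $A(X)$ is not closed, the set $\{\|Ax\|\le1\}$ is unbounded in $X/H$. The uniform boundedness principle gives $g_1\in H^\perp\setminus V$. By (3.1), for a suitable $C$ the sublinear function $q(x):=C\|Ax\|-g_1(x)$ is bounded below on $P$. By the Mazur–Orlicz form of the Hahn–Banach theorem, there is a linear functional $-h_1\le q$ with the same infimum over $P$ as $q$. Then $g_1-h_1\le C\|A\cdot\|$, so $g_1-h_1\in V$. Thus $h_1\in H^\perp\setminus V$, and $h_1$ is bounded above on $P$. This proves the claim.

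Now choose $e\notin\widehat P$ with $\|e\|<\varepsilon$, and $g_0\in b(P)\cap H^\perp$ with $s_P(g_0)<g_0(e)$. Adding a small positive multiple of $h_1$ if necessary, we may assume $g_0\notin V$. For small $\tau>0$, the functional $g:=g_0+\tau h_0$ satisfies $s_P(g)<g(e)$ and $g\notin V$.

Hence there are $x_j$ with $g(x_j)=1$ and $Ax_j\to0$. The points $u_j:=p-g(p)x_j$ satisfy
$$
g(u_j)=0,\qquad Au_j\to L,\qquad h_0(u_j)\to1 .
$$
Fix a large $j$ and $\theta>0$ with $\theta\|u_j\|<\varepsilon$. Lemma 4.3 with $u=\theta u_j$ and $h=\tau h_0$ gives $\lambda^*(Q,Au_j)=0$ and $\zeta^*(Q,Au_j)\ge\theta$. This is (2.2). ∎

## 5 Reduction to an inf-sup condition on a cone

In applications it is easier to work with the constant
$$
c_*:=\inf_{x\in P_\infty\setminus N}\ \sup_{y\ne0}\ \frac{a(x,y)}{\|x\|_{X/N}\|y\|_Y}.\tag{5.1}
$$
This is possible under the following weakening of (D3):

- (D3\*) $\operatorname{dist}(x,P_\infty)=o(\|x\|)$ as $\|x\|\to\infty$, $x\in P$.

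**Theorem 5.1.** *If (D3\*) holds, then $c(P,N)=c_*$.*

*Proof.* Testing with rays of $P_\infty$ gives $c(P,N)\le c_*$. Conversely, fix $\eta\in(0,1)$ and let $x\in P$ have sufficiently large norm in $X/N$. Since $P+N=P$ and $X$ is reflexive, we may assume $\|x\|=\|x\|_{X/N}$. By (D3\*) there is $x_C\in P_\infty$ with $\|x-x_C\|\le\eta\|x\|$. Then $\|x_C\|_{X/N}\ge(1-\eta)\|x\|>0$.

If $P_\infty=N$, this is impossible, so no such $x$ exists and both constants are $+\infty$. Otherwise
$$
\|Ax\|\ge\big((1-\eta)c_*-\eta\|A\|\big)\|x\|_{X/N},
$$
and we let $\eta\to0$. ∎

Under (D3) we have $d(P,P_C)<\infty$, so $P_\infty=P_C$ and (D3\*) holds. Condition (D4) then gives $N=\{0\}$ and $c_*>0$. Thus Theorem 2.2(i) contains Theorem 2.1 and its $W^{1,p}$ variant [12, Theorem 4.2]. We also obtain a converse within the class (D3).

**Corollary 5.1.** *Let $P_C$ be a closed convex cone containing no line. Suppose that, for some $y\in Y$, the functional $a(\cdot,y)$ is nonzero and is nonpositive on $P_C$. Then strong duality holds for all loads and all admissible $P$ satisfying (D3) with this cone if and only if (D4) holds.*

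*Proof.* Only necessity remains. Choose $p$ with $a(p,y)=1$, and put $P:=P_C+[0,1]p$ and $L:=Ap$. Then $1\le\lambda^*\le\zeta^*\le\mathcal J(y)=1$. Every admissible $Q$ with $d(P,Q)<\infty$ satisfies (D3) with the cone $P_C$. Theorems 2.2(ii) and 5.1 give $c_*>0$. This is (D4), because $N=\{0\}$. ∎

**Remark 5.1.** Without (D3\*), positivity of $c_*$ does not exclude a gap. Take $X=Y=\ell^2$, $a(x,y)=\sum n^{-2}x_ny_n$, $L(y)=\sum n^{-2}y_n$ and $P=\{x\mid|x_n|\le1\ \forall n\}$. Then $P_\infty=\{0\}$, but $\lambda^*=0$ and $\zeta^*=1$.

## 6 Examples

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain containing the origin. We write $\nabla^sv$ for the symmetric gradient and $\tau^D$ for the deviator of a tensor $\tau$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\chi=1$ on a ball centred at the origin.

### 6.1 Perfect plasticity with an arbitrary convex yield criterion

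Let $\Gamma_0\subset\partial\Omega$ have positive surface measure, and let $B\subset\mathbb R^{d\times d}_{sym}$ be closed and convex with $0\in B$. Put
$$
X:=L^2(\Omega;\mathbb R^{d\times d}_{sym}),\qquad Y:=\{v\in H^1(\Omega;\mathbb R^d)\mid v=0\text{ on }\Gamma_0\},\quad\|v\|_Y:=\|\nabla v\|_2,
$$
$$
a(\sigma,v):=\int_\Omega\sigma:\nabla^sv\,dx,\qquad P:=\{\sigma\in X\mid\sigma\in B\text{ a.e.}\}.
$$
The cone $P_\infty$ consists of the fields with values in the recession cone $B_\infty$. So the constant (5.1) depends on $B$ only through $B_\infty$. Let
$$
c_\Omega:=\inf_{q\in L^2(\Omega)\setminus\{0\}}\ \sup_{v\in Y\setminus\{0\}}\frac{\int_\Omega q\operatorname{div}v\,dx}{\|q\|_2\|\nabla v\|_2}.
$$
This is the Babuška–Brezzi constant. It is positive when $\partial\Omega\setminus\Gamma_0$ contains a nonempty relatively open set.

**Theorem 6.1.**

(i) *For every $B$, the condition $c_*>0$ implies strong duality for all loads.*

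(ii) *If $|\tau^D|\le\beta|\operatorname{tr}\tau|$ on $B_\infty$ with $0\le\beta<c_\Omega/d$, then $c_*>0$.*

(iii) *Suppose that $\sup_{\tau\in B}\tau\xi\cdot\xi'<\infty$ for some nonzero $\xi,\xi'\in\mathbb R^d$, and let $0<\zeta^*(P,L)<\infty$. Then $\lambda^*=\zeta^*$ holds near $(P,L)$ if and only if $c_*>0$.*

*Proof.* (i) If $\tau_j\in B$ and $|\tau_j|\to\infty$, every limit point of $\tau_j/|\tau_j|$ lies in $B_\infty$. Hence for each $\eta>0$ there is $\rho$ with $\operatorname{dist}(\tau,B_\infty)\le\eta|\tau|+\rho$ on $B$. Pointwise projection onto $B_\infty$ yields
$$
\operatorname{dist}(\sigma,P_\infty)\le\eta\|\sigma\|_2+\rho|\Omega|^{1/2}\qquad\forall\sigma\in P .
$$
So (D3\*) holds, and Theorems 5.1 and 2.2(i) apply.

(ii) For $\sigma=qI+\sigma^D\in P_\infty$ we have $|\sigma^D|\le\beta d|q|$. Therefore
$$
\|A\sigma\|\ge(c_\Omega-\beta d)\|q\|_2,\qquad\|\sigma\|_2\le(\sqrt d+\beta d)\|q\|_2 .
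$$
Compare the treatment of the Drucker–Prager cone in [8].

(iii) By Theorems 2.3 and 5.1, it suffices to show that $\operatorname{int}(P+H)=\emptyset$. Put $v_n(x):=\chi(x)\arctan(n\,x\cdot\xi)\,\xi'$. Then
$$
\nabla^sv_n=\omega_n\operatorname{sym}(\xi\otimes\xi')+r_n,\qquad\omega_n:=\frac{n\chi}{1+n^2(x\cdot\xi)^2}\ge0 .
$$
Here $r_n$ is bounded in $L^\infty$, $\omega_n$ is bounded in $L^1$, and $\|\omega_n\|_2\to\infty$. By the hypothesis on $B$, we have $a(\sigma,v_n)\le C_m$ for all $\sigma\in K_m$ and all $n$.

If $P+H$ had an interior point $\sigma_0$, Lemma 4.4(b) would give $m$ and $\delta>0$ with
$$
a(\sigma_0,v_n)+\delta\|\nabla^sv_n\|_2\le C_m\qquad\forall n .
$$
But $\nabla^sv_n/\|\nabla^sv_n\|_2$ tends to zero in $L^1$, hence weakly in $L^2$. Dividing by $\|\nabla^sv_n\|_2$ gives $\delta\le0$, a contradiction. ∎

Consider, for instance, the Mises–Schleicher and Hoek–Brown criteria
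$$
|\tau^D|^2+\alpha\operatorname{tr}\tau\le\gamma,\qquad(\tau_{\max}-\tau_{\min})^2+\alpha\tau_{\max}\le\gamma\qquad(\alpha,\gamma>0),
$$
where $\tau_{\max}$ and $\tau_{\min}$ are the extreme eigenvalues. In both cases $B_\infty=\{-qI\mid q\ge0\}$, while the deviator is unbounded on $B$. So (D3) fails and Theorem 2.1 does not apply. Theorem 6.1 gives strong duality for all loads and all $\alpha,\gamma$, provided $c_\Omega>0$.

The hypothesis on $B$ in (iii) says that one normal or shear stress is bounded above. It holds for these two criteria and for those of von Mises and Mohr–Coulomb. The nearby sets in (iii) are arbitrary admissible sets, not necessarily defined pointwise.

### 6.2 A clamped Drucker–Prager body with a gap

This example shows that $N$ cannot be replaced by $H$ in Theorem 2.2(i). In the setting of Section 6.1, let $d=3$, $\Gamma_0=\partial\Omega$ and
$$
B:=\{\tau\mid|\tau^D|+\beta\operatorname{tr}\tau\le\gamma\},\qquad\gamma>0,\quad0<\beta<\frac1{5\sqrt6}.
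$$
Then $P=\sigma_c+P_\infty$ with $\sigma_c:=\frac{\gamma}{3\beta}I\in H$, so (D3) holds. By Korn's inequality $A$ is onto, so the inf-sup condition modulo $H$ holds on all of $X$. Thus every hypothesis of [12, Theorem 4.1] is satisfied.

The polar cone of $B_\infty$ is $B_\infty^\circ=\{e\mid\operatorname{tr}e\ge3\beta|e^D|\}$. If $\mathcal J(v)<\infty$, then $\nabla^sv\in B_\infty^\circ$ a.e. Since $\int_\Omega\operatorname{div}v\,dx=0$, this forces $v=0$. Hence $\zeta^*=+\infty$ for every load.

The bound on $\beta$ allows us to choose $s\in(3/2,2)$ with $2-s\ge\sqrt6\,\beta(1+s)$. Put
$$
F(x):=|x|^{s-4}x\in L^2(\Omega;\mathbb R^3),\qquad L(v):=\int_\Omega F\cdot v\,dx,
$$
$$
v_n(x):=\chi(x)\max\{|x|,1/n\}^{-1-s}x .
$$
The symmetric gradient of $|x|^{-1-s}x$ has trace $(2-s)|x|^{-1-s}$, and its deviator has norm $\sqrt{2/3}\,(1+s)|x|^{-1-s}$. So $\nabla^sv_n\in B_\infty^\circ$ on the ball where $\chi=1$. Outside this ball, $v_n$ is independent of $n$ for large $n$.

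It follows that $a(\sigma,v_n)=a(\sigma-\sigma_c,v_n)$ is bounded above for each fixed $\sigma\in P$. On the other hand, $F\cdot v_n$ increases to $\chi|x|^{-3}$, so $L(v_n)\to\infty$. Therefore
$$
\lambda^*=0,\qquad\zeta^*=+\infty .
$$
Hence [12, Theorem 4.1] does not hold as stated. Its proof uses the closedness of the image of $P$ in $X/H$. By Theorem 2.4(ii), this is precisely the hypothesis that must be added.

### 6.3 Limit analysis in strain-gradient plasticity

In the model of [12, Section 7.3], $X$ is an $L^2$ space of triples $(p,\pi,\Pi)$, and $Y$ is a closed subspace of $H^2(\Omega;\mathbb R^d)$ containing the test functions. The bilinear form is
$$
a((p,\pi,\Pi),v)=\int_\Omega\big[p\operatorname{div}v+\pi:\nabla^sv+\Pi\circ\nabla\nabla^sv\big]\,dx,
$$
where $\circ$ denotes full contraction. In the set $P$, the pressure $p$ is free and $(\pi,\Pi)$ takes values in a fixed ellipsoid.

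The validity of the inf-sup condition for the pressure, on a suitable factor space, was left open in [12]. The condition fails. Indeed, $\operatorname{div}\colon Y\to L^2(\Omega)$ is compact, so $A$ is compact on the space $P_\infty$ of pressures. Its kernel there contains only constants, and hence $c_*=0$.

A gap does occur for some $L\in Y^*$. Take
$$
L(v):=\int_\Omega|x_1|^{-1/4}\,\partial_1\operatorname{div}v\,dx,\qquad v_n(x):=\chi(x)\sqrt{x_1^2+n^{-2}}\;e_1,
$$
where $e_1$ is the first coordinate vector. If $\mathcal J(v)<\infty$, then $\operatorname{div}v=0$ and $L(v)=0$. So $\zeta^*=+\infty$.

The fields $v_n$ are bounded in $W^{1,\infty}\cap W^{2,1}$, so $a((p,\pi,\Pi),v_n)$ is bounded for each element of $P$. However,
$$
L(v_n)=\int_\Omega\frac{n\chi\,|x_1|^{-1/4}}{(1+n^2x_1^2)^{3/2}}\,dx+O(1)
$$
grows like $n^{1/4}$. Hence $\lambda^*=0$. This load is not given by square integrable volume and surface forces, and we do not decide whether a gap can occur for loads of that kind.

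## 7 Conclusion

For a problem (1.1) with a positive and finite limit value, strong duality is stable under perturbations of the set and the load exactly when the asymptotic inf-sup condition $c(P,N)>0$ holds. Neither a Hilbert structure nor a splitting of $P$ into a cone and a bounded set is needed. The equality $\lambda^*=\zeta^*$ alone can also be stable because of an interior point, as described by (E2) and (E3), but for no other reason.

In perfect plasticity with square integrable stresses, the asymptotic condition depends only on the recession cone of the yield set. For materials with finite tensile or shear strength it is equivalent to the stable absence of a gap.
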